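# Grids That Match the Convex Hull Bound for the BMI Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**— The Optimal Number of Pieces —**

The LMI lower bound of Fujioka and Hoshijima for the bilinear matrix inequality (BMI) eigenvalue problem is compared with the convex hull bound. We determine, up to absolute constants, how finely a rectangle must be gridded so that the former bound on every cell is at least the latter bound on the whole rectangle, for every BMI. With $n_x\le n_y$ variables in the two blocks, the optimal number of pieces per side has order $\min\{(n_x\ln(en_y/n_x))^{1/4},\,n_x^{1/3}\}$. Equal pieces require order $n_x/\ln(2n_x)$. For sparse BMIs whose products form a graph of density $d$, the worst case order is $d^{1/3}$. Consequently, no convex relaxation of the products over rectangles saves more than a factor that depends only on the number of variables.

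**Key Words:** BMI eigenvalue problem, branch and bound algorithm, piecewise McCormick relaxation, convex hull

## 1. Introduction

Goh et al.$^{7)}$ solved the BMI eigenvalue problem by a branch and bound algorithm in which each product $x_iy_j$ is relaxed to an interval. Fujioka and Hoshijima$^{6)}$ replaced the intervals by tetrahedra, the envelopes of McCormick$^{14)}$. They remarked that the error estimate of their bound is quartered when all sides are halved. They also remarked that the joint convex hull of all products gives a stronger but more expensive bound. This hull is the limit of what a convex relaxation of the products can achieve, so it is natural to ask how much gridding it is worth.

Luedtke et al.$^{12)}$ and Boland et al.$^{1)}$ compared the two relaxations on the same rectangle. The latter showed that the worst ratio of their widths has order $\sqrt n$ for $n$ variables. Piecewise relaxations with equal and power-law spacings have been studied in process optimization$^{8),\,10)}$. Neither a width ratio nor an error estimate answers our question, because the hull bound may have no error at all.

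The closest results come from other fields. Massar and Pironio$^{13)}$ gave a local model for Bell experiments with inefficient detectors, and Cope$^{3)}$ improved it for binary outcomes. Translated into our setting, these models show that $O(n_x)$ equal pieces per side suffice. The corner cell of such a grid is also related to fractional biclique covers, whose worst load has order $n/\ln n$ $^{4),\,5)}$.

In this paper, we show that unequal pieces do polynomially better, and we find the exact order. Let $n_x\le n_y$. Up to constant factors in $k_x$ and $k_y$, the hull bound can be matched for every BMI with $k_x$ pieces per $x$-side and $k_y$ pieces per $y$-side if and only if

$$(k_xk_y)^2\ \ge\ n_x\min\{k_y,\ \ln(en_y/n_x)\}.$$

Thus order $n^{1/4}$ pieces per side are necessary and sufficient when $n_x=n_y=n$. The order rises to $n_x^{1/3}$ as $n_y$ grows, and no further. We also treat equal pieces and sparse BMIs, and derive a limit on possible improvements of the branch and bound algorithm. Our constants are large, and the results concern orders of growth.

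## 2. BMI Eigenvalue Problem

### 2.1 Problem Formulation

For symmetric $m\times m$ matrices $F_{ij}$, let

$$F_L(x,y,W):=F_{00}+\sum_{i=1}^{n_x}x_iF_{i0}+\sum_{j=1}^{n_y}y_jF_{0j}+\sum_{(i,j)\in\mathcal E}w_{ij}F_{ij}$$

and $F(x,y):=F_L(x,y,xy^T)$. The *pattern* $\mathcal E$ is a bipartite graph on the variables, and only the entries of $W$ in $\mathcal E$ are kept. Unless a pattern is mentioned, all $n_xn_y$ pairs are present.

For a closed bounded rectangle $\mathcal Q$ with nonempty interior, the problem is to compute

$$\Phi(\mathcal Q):=\min_{(x,y)\in\mathcal Q}\bar\lambda\{F(x,y)\},$$

where $\bar\lambda$ is the greatest eigenvalue. Following Reference 6), we use two relaxations:

- $\mathcal P_C(\mathcal Q)$ is the convex hull of $\{(x,y,xy^T):(x,y)\in\mathcal Q\}$.
- $\mathcal P_H(\mathcal Q)$ consists of the $(x,y,W)$ with $(x,y)\in\mathcal Q$ such that each $(x_i,y_j,w_{ij})$ lies in the convex hull of the graph of $x_iy_j$ over the two corresponding sides.

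Both sets are monotone in $\mathcal Q$. Minimizing $\bar\lambda\{F_L\}$ over them gives the bounds

$$\Phi_{L_H}(\mathcal Q)\le\Phi_{L_C}(\mathcal Q)\le\Phi(\mathcal Q).$$

If $m=1$, the objective is affine in $(x,y,W)$, and hence $\Phi_{L_C}=\Phi$.

### 2.2 Dominating Grids

A *$(k_x,k_y)$-grid* divides each $x$-side of $\mathcal Q$ into at most $k_x$ intervals and each $y$-side into at most $k_y$ intervals. Different sides may be divided differently.

**Definition.** A rectangle $\mathcal R\subset\mathcal Q$ *dominates* if $\Phi_{L_H}(\mathcal R)\ge\Phi_{L_C}(\mathcal Q)$ for every $m$ and every $F$ with the given pattern. A grid *dominates* if all its cells do.

Both relaxations commute with invertible affine changes of single variables, so we take $\mathcal Q=[0,1]^{n_x+n_y}$. The letters $u,v$ denote variables. Let $z_v$ and $r_v$ be the midpoint and half-length of side $v$ of $\mathcal R$, and put

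$$c_v:=\min\{z_v,1-z_v\},\qquad \omega_v:=r_v/c_v\le1.$$

The following reduction rests on the half-integrality of $\mathcal P_H$, due to Padberg$^{15)}$ and also used in References 1) and 12).

**Property 1.** For any pattern, $\mathcal R$ dominates if and only if, for every $\sigma\in[-1,1]^{\mathcal E}$, there is a random point $\xi$ of $\mathcal Q$ with

$$\mathbb E\xi=z,\qquad \operatorname{Cov}(\xi_u,\xi_v)=\sigma_{uv}r_ur_v\quad(uv\in\mathcal E).\tag{1}$$

If $\mathcal R$ does not dominate, then $\Phi_{L_H}(\mathcal R)<\Phi_{L_C}(\mathcal Q)$ for some $F$ with $m=1$.

*Proof.* If $\mathcal P_H(\mathcal R)\subset\mathcal P_C(\mathcal Q)$, then $\mathcal R$ dominates. Otherwise a separating affine function gives a counterexample with $m=1$. It remains to show that this inclusion is equivalent to the stated condition. Note that $\mathcal P_C(\mathcal Q)$ is the set of moment vectors $(\mathbb E\xi_v,\mathbb E\xi_u\xi_v)$ of random points of $\mathcal Q$.

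Use coordinates in which $\mathcal R=[-1,1]^{n_x+n_y}$. The constraints on $W$ in $\mathcal P_H(\mathcal R)$ are then

$$|x_i+y_j|-1\le w_{ij}\le1-|x_i-y_j|.\tag{2}$$

At the center they read $|w_{ij}|\le1$, so the inclusion implies (1).

Conversely, take a point of $\mathcal P_H(\mathcal R)$ and a number $t$ uniform in $(0,1)$. Replace each coordinate $s$ of $(x,y)$ by $\operatorname{sgn}s$ if $|s|>t$, and by $0$ otherwise. This map is odd, nondecreasing and unbiased, so it preserves both ends of (2) in expectation. Keep each $w_{ij}$ at the same relative position between those ends. The given point is then an average of points of $\mathcal P_H(\mathcal R)$ whose $(x,y)$-coordinates lie in $\{-1,0,1\}$.

At such a point, (2) forces $w_{ij}=x_iy_j$ unless $x_i=y_j=0$. Apply (1) with $\sigma=W$, and then fix the coordinates that should equal $\pm1$ at those values. The resulting random point of $\mathcal Q$ has the required moments. ■

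## 3. Construction of Dominating Rectangles

### 3.1 A Sufficient Condition

We first construct a bounded density with prescribed correlations by truncating a Riesz product.

**Lemma 1.** Let $\alpha_u$ be finitely many independent $\{0,1\}$-valued random variables with means $p_u\in(0,1/3]$. Let $t_u\in[-1,1]$ and $V:=\sum_up_ut_u^2$. There is a function $\phi$ of the $\alpha_u$ such that

$$0\le\phi\le7e^{6V},\qquad \mathbb E\phi=1,\qquad \mathbb E\alpha_u\phi=p_u(1+t_u)\quad\text{for all }u.$$

*Proof.* As $\phi$ ranges over the functions satisfying the first two conditions, the vectors $(\operatorname{Cov}(\alpha_u,\phi)/p_u)_u$ form a compact convex set. It suffices to find, for every choice of signs $s_u$, such a function with

$$s_u\operatorname{Cov}(\alpha_u,\phi)\ge p_u|t_u|\quad\text{for all }u.\tag{3}$$

Indeed, no linear functional can then separate $(t_u)_u$ from the set.

Put $B:=e^{6V}$, $\tau_u:=\max\{-1,2s_u|t_u|\}$, and

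$$P_u:=1+\tau_u\frac{\alpha_u-p_u}{1-p_u},\qquad P:=\prod_uP_u.$$

We have $0\le P_u\le3$, $\mathbb EP_u=1$ and $\mathbb EP_u^2\le1+6p_ut_u^2$. Hence every subproduct has mean $1$ and second moment at most $B$. Since $(P-6B)_+\le P^2/(24B)$, the number $\mu:=\mathbb E\min\{P,6B\}$ lies in $[23/24,1]$. Thus $\phi:=\min\{P,6B\}/\mu$ satisfies the first two conditions.

If $\tau_u=-1$, then $s_u=-1$ and $\alpha_u\phi=0$, which gives (3). Otherwise $\tau_u=2s_u|t_u|$. Let $P'$ be the product without $P_u$, and let $\psi(a):=\mathbb E\min\{aP',6B\}$. For $0\le a<a'\le3$,

$$\frac{\psi(a')-\psi(a)}{a'-a}\ge\mathbb E\big[P'\mathbf 1_{\{P'\le2B\}}\big]\ge1-\frac{\mathbb EP'^2}{2B}\ge\frac12.$$

Let $a_1,a_0$ be the values of $P_u$ at $\alpha_u=1,0$. Then $a_1-a_0=\tau_u/(1-p_u)$ and

$$\operatorname{Cov}(\alpha_u,\phi)=p_u(1-p_u)\,\frac{\psi(a_1)-\psi(a_0)}{\mu}.$$

This gives (3). ■

Next we assign each product to one of its two variables. Such a splitting is familiar from Littlewood's inequalities for bilinear forms$^{11)}$. Here we cannot afford to lose a constant factor in the covariances, because at a corner cell (1) may require $\mathbb E\xi_u\xi_v=0$. We therefore multiply the two partial constructions.

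**Lemma 2.** Let $\gamma:=10^{-11}$, and let $\mathcal E$ be any pattern. Suppose that $r_v\le1/120$ for all $v$. Suppose also that there are an orientation of $\mathcal E$ and numbers $\pi_v\in[c_v,1]$ with

$$\omega_v^2\sum_{u:\,u\to v}\pi_u\omega_u^2\ \le\ \gamma\ln\frac{e\pi_v}{c_v}\quad\text{for all }v.\tag{4}$$

Then $\mathcal R$ dominates.

*Proof.* After reflections we may assume $z_v=c_v$. Put

$$h_v:=\min\{c_v,1/120\},\qquad \rho_v:=r_v/h_v,\qquad p_v:=\min\{40\pi_v,1/3\}.$$

Then $\rho_v\le\min\{1,60\omega_v\}$. Take independent $\{0,1\}$-valued variables $\alpha_v$ with means $p_v$.

Given $\sigma$, apply Lemma 1 for each $v$ to the $\alpha_u$ with $u\to v$, using $t_u=\sigma_{uv}\rho_u\rho_v$. Call the resulting function $\phi_v$; it is $1$ if there is no such $u$. Since $6\cdot40\cdot60^4\gamma<1/6$, condition (4) gives

$$\phi_v\le7(e\pi_v/c_v)^{1/6}.$$

The ratio $p_v/h_v$ is at least $40$ and at least $\pi_v/(3c_v)$. Hence

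$$p_v/h_v\ge40^{5/6}\big(\pi_v/(3c_v)\big)^{1/6}\ge14(e\pi_v/c_v)^{1/6}.$$

It follows that $\zeta_v:=\alpha_v\phi_v/p_v$ lies in $[0,1/(2h_v)]$, and so

$$\xi_v:=c_v+h_v(\zeta_v-1)\in[0,1].$$

Since $\phi_v$ does not depend on $\alpha_v$, we have $\mathbb E\zeta_v=1$ and $\mathbb E\xi_v=c_v$.

For an arc $u\to v$, write

$$\zeta_u\zeta_v=\frac{\alpha_u\phi_v}{p_u}\cdot\frac{\alpha_v\phi_u}{p_v}.$$

The pattern is bipartite. Therefore the first factor depends only on the $\alpha$'s in the block of $u$, and the second only on those in the block of $v$. The first has mean $1+\sigma_{uv}\rho_u\rho_v$. The second has mean $1$, because $\phi_u$ does not depend on $\alpha_v$. Thus

$$\operatorname{Cov}(\xi_u,\xi_v)=h_uh_v\sigma_{uv}\rho_u\rho_v=\sigma_{uv}r_ur_v,$$

and Property 1 applies. ■

### 3.2 Quartic and Gaussian Breakpoints

Breakpoints will be specified in $[0,1/2]$ and mirrored to $[1/2,1]$. Mirroring does not change $r$, $c$ or $\omega$.

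**Lemma 3.** Let $k\ge10^4$ be an integer, $0<b\le1/2$ and $0<\Lambda\le k$. Let $q$ run over $0,\dots,k$.

(a) Every interval lying between consecutive *quartic points* $b(q/k)^4$ satisfies

$$\omega^2\le4k^{-2}\sqrt{b/c}.\tag{5}$$

(b) Every interval lying between consecutive *Gaussian points* $\frac12\exp(-\Lambda q^2/k^2)$ satisfies

$$\omega^2\le2\Lambda k^{-2}\ln(1/c).\tag{6}$$

If $\Lambda=k$, then (6) also holds for every interval in $[0,e^{-k}/2]$.

All these intervals have $r\le1/120$.

*Proof.* (a) Write the interval as $[s^4,t^4]$ with $0<t-s\le b^{1/4}/k$. By the power mean inequality,

$$r=\tfrac12(t-s)(t+s)(t^2+s^2)\le2(t-s)c^{3/4}.$$

This gives (5) and $r\le2b/k\le1/120$.

(b) Write the interval as $[\frac12e^{-t^2},\frac12e^{-s^2}]$ with $s\ge0$ and $0<t-s\le\delta:=\sqrt\Lambda/k\le1$. Then

$$\omega=\tanh\frac{t^2-s^2}{2}\le\delta\Big(s+\frac\delta2\Big).$$

Hence $\omega^2\le2\delta^2(s^2+\ln2)\le2\delta^2\ln(1/c)$. If $\Lambda=k$ and $c\le e^{-k}/2$, the right side of (6) exceeds $1$, so (6) holds trivially. Finally, (6) and $c^2\ln(1/c)\le1/(2e)$ give $r^2\le1/(ek)<120^{-2}$. ■

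## 4. Worst Case Analysis

We use a standard consequence of the bounded differences inequality (Reference 2), Sections 2.5 and 6.1). Let $Y_1,\dots,Y_M$ be functions of independent random signs $\sigma_e$. Suppose that changing $\sigma_e$ changes each function by at most $2\beta_e$, and put $\nu:=\sum_e\beta_e^2$. Then, for $t>0$,

$$\Pr(Y_l-\mathbb EY_l>t)\le e^{-t^2/(2\nu)},\qquad \mathbb E\max_lY_l\le\max_l\mathbb EY_l+\sqrt{2\nu\ln M}.\tag{7}$$

Below, $C$ and the constants in $\Theta(\cdot)$ are absolute.

### 4.1 Optimal Grids

**Theorem 1.** Let $n_x\le n_y$ and $\ell:=\ln(en_y/n_x)$, and let $k_x,k_y$ be positive integers.

(i) If a dominating $(k_x,k_y)$-grid exists, then $k_xk_y\ge\frac1{40}\sqrt{n_x\min\{k_y,\ell\}}$.

(ii) If $k_xk_y\ge\sqrt{n_x\min\{k_y,\ell\}}$, then a dominating $(Ck_x,Ck_y)$-grid exists.

In particular, the least $K$ for which a dominating $(K,K)$-grid exists satisfies

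$$K=\Theta\Big(\min\big\{(n_x\ell)^{1/4},\ n_x^{1/3}\big\}\Big).\tag{8}$$

*Proof.* In this proof $u$ is an $x$-variable and $v$ is a $y$-variable.

(i) Put $\Lambda:=\min\{k_y,\ell\}\ge1$. On each $x$-side choose a longest piece. On each $y$-side, some piece meets $[e^{-\Lambda/2},1]$ in an interval whose endpoints have ratio at least $e^{\Lambda/(2k_y)}$; choose that interval. The resulting rectangle lies in a cell, so it dominates. It satisfies

$$r_u\ge\frac1{2k_x},\qquad \frac{r_v}{z_v}\ge\tanh\frac{\Lambda}{4k_y}\ge\frac{\Lambda}{5k_y},\qquad z_v\ge e^{-\Lambda/2}\ge\sqrt{\frac{n_x}{en_y}}.\tag{9}$$

Take independent uniform signs $\sigma_{uv}$, and let $T:=\sqrt{n_x\Lambda}$. For $x\in[0,1]^{n_x}$, define

$$S_v(x):=\sum_u\sigma_{uv}(x_u-z_u),\qquad Y(x):=\sum_v\frac{(S_v(x)-T)_+}{z_v}.$$

For fixed $x$, the tail bound in (7) gives

$$\mathbb E(S_v(x)-T)_+\le\int_T^\infty e^{-t^2/(2n_x)}\,dt\le\frac{n_x}{T}e^{-\Lambda/2}\le\sqrt{n_x}\,z_v.$$

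Thus $\mathbb EY(x)\le n_y\sqrt{n_x}$.

Changing $\sigma_{uv}$ changes $Y(x)$ by at most $2/z_v$, and $n_x\sum_vz_v^{-2}\le en_y^2$ by (9). Since $Y$ is convex, its maximum is attained at one of the $2^{n_x}$ vertices. By (7), we can fix the signs so that

$$\max_xY(x)\le\big(1+\sqrt{2e\ln2}\big)\,n_y\sqrt{n_x}\le3n_y\sqrt{n_x}.$$

Let $\xi$ satisfy (1) for these signs, and evaluate $S_v$ at the $x$-part of $\xi$. Since $0\le\xi_v\le1$, we have $\xi_vS_v\le\xi_vT+(S_v-T)_+$. Therefore

$$\frac{n_xn_y\Lambda}{10k_xk_y}\le\sum_{u,v}\frac{r_ur_v}{z_v}=\sum_v\frac{\mathbb E\,\xi_vS_v}{z_v}\le n_yT+3n_y\sqrt{n_x}\le4n_y\sqrt{n_x\Lambda}.$$

This proves (i).

(ii) Put

$$a:=10^5k_x,\qquad k:=10^5k_y,\qquad \Lambda:=\min\{k,\ell\}\ge1,\qquad b:=\tfrac12e^{-\Lambda}.$$

The assumption gives

$$16n_x\Lambda/(ak)^2\le\gamma.\tag{10}$$

On each $x$-side use the quartic points $\frac12(q/a)^4$, $q=0,\dots,a$. On each $y$-side use the Gaussian points of Lemma 3 in $[b,1/2]$ and its quartic points in $[0,b]$. After mirroring, this is a $(2a,4k)$-grid.

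Fix a cell. By Lemma 3, all its half-lengths are at most $1/120$, and $\omega_u^2\le4a^{-2}c_u^{-1/2}$. Call $v$ *outer* if $\Lambda<k$ and $c_v<b$, and *inner* otherwise. Outer variables satisfy (5), and inner variables satisfy (6).

Set $\pi=1$ for inner variables and $\pi=c$ for all other variables. Orient $v\to u$ if $v$ is outer and $c_v<bc_u$. Orient $u\to v$ otherwise. We estimate the left side of (4) in three cases.

*Case 1: an inner variable $v$.* Since $c_u\omega_u^2\le4a^{-2}$, the left side is at most $8n_x\Lambda(ak)^{-2}\ln(1/c_v)$.

*Case 2: an outer variable $v$.* There are at most $n_x$ incoming arcs. Each has $bc_u\le c_v$ and contributes

$$\omega_v^2c_u\omega_u^2\le16(ak)^{-2}\sqrt{bc_u/c_v}\le16(ak)^{-2}.$$

*Case 3: an $x$-variable $u$.* Each incoming arc has $c_v<bc_u$ and contributes

$$\omega_u^2c_v\omega_v^2\le16(ak)^{-2}\sqrt{bc_v/c_u}\le16b(ak)^{-2}.$$

If such an arc exists, then $\Lambda=\ell$, and hence $n_yb\le n_x$. The sum is therefore at most $16n_x(ak)^{-2}$.

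In every case (10) gives (4), and the cell dominates by Lemma 2.

Finally, for $k_x=k_y=K$, the condition $K^4\ge n_x\min\{K,\ell\}$ means that $K^3\ge n_x$ or $K^4\ge n_x\ell$. Hence (i) and (ii) give (8). ■

### 4.2 Uniform Grids

Repeated halving produces equal pieces, so we compare these with Theorem 1. The necessity proof below adapts the random graph argument for biclique covers$^{4)}$.

**Theorem 2.** Consider the grid with $k_x$ equal pieces on each $x$-side and $k_y$ equal pieces on each $y$-side. Put

$$J:=\frac{k_x\ln(2k_y)}{n_x}+\frac{k_y\ln(2k_x)}{n_y}.$$

If the grid dominates, then $J\ge1/13$. If $k_x,k_y\ge60$ and $J\ge1/\gamma$, then it dominates. In particular, for $n_x\le n_y$ and $k_x=k_y$, the least sufficient number of equal pieces is $\Theta(n_x/\ln(2n_x))$.

*Proof.* Again let $u$ be an $x$-variable and $v$ a $y$-variable. For sufficiency, assume by symmetry that the first term of $J$ is at least $1/(2\gamma)$. Orient every pair as $u\to v$, and set $\pi_u=c_u$, $\pi_v=1$. Then $c_u\omega_u^2\le r_u=1/(2k_x)$. Since $t^2\ln(1/t)$ increases on $(0,1/2]$ and $r_v\le c_v$, we also have

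$$\omega_v^2\le\ln(1/c_v)/\ln(2k_y).$$

Thus (4) holds, and Lemma 2 applies.

For necessity, let $G$ contain each pair independently with probability $1/2$. We claim that, with probability at least $3/4$, every product set $A\times B\subset G$ satisfies

$$|A||B|\ln2\le|A|\ln\frac{9n_x}{|A|}+|B|\ln\frac{9n_y}{|B|},\tag{11}$$

where the term of an empty set is zero. There are at most $(en_x/a)^a(en_y/b)^b$ product sets with sizes $a,b\ge1$, and each lies in $G$ with probability $2^{-ab}$. Hence the failure probability is at most $\sum_{a,b\ge1}(e/9)^{a+b}<1/4$. We can therefore fix $G$ satisfying both (11) and $|G|\ge n_xn_y/2$.

Apply (1) to the cell at the origin, with $\sigma=1$ on $G$ and $\sigma=-1$ elsewhere. Given $\xi$, round its coordinates independently and without bias to $\{0,1\}$. This preserves (1). Let $A$ and $B$ be the supports of the two blocks. Since $r=z$ in this cell, $\mathbb E\xi_u\xi_v$ equals $1/(2k_xk_y)$ on $G$ and $0$ elsewhere. So $A\times B\subset G$ almost surely, and

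$$\mathbb E|A|=\frac{n_x}{2k_x},\qquad \mathbb E|B|=\frac{n_y}{2k_y},\qquad \mathbb E|A||B|\ge\frac{n_xn_y}{4k_xk_y}.$$

The right side of (11) is concave in $(|A|,|B|)$. Jensen's inequality gives

$$\ln2\le\frac{2k_y\ln(18k_x)}{n_y}+\frac{2k_x\ln(18k_y)}{n_x}\le\frac{2\ln18}{\ln2}\,J,$$

and hence $J\ge1/13$. ■

### 4.3 Sparse BMIs

For a nonempty pattern $\mathcal E$, define its *density* by

$$d:=\Big\lceil\max_{S\ne\emptyset}|\mathcal E(S)|/|S|\Big\rceil,$$

where $\mathcal E(S)$ consists of the products with both variables in $S$. By Hakimi's theorem$^{9)}$, $\mathcal E$ has an orientation with all in-degrees at most $d$. Let $D$ be the maximum degree of $\mathcal E$. Let $K(\mathcal E)$ be the least $K$ for which a dominating $(K,K)$-grid exists.

**Theorem 3.** For every nonempty pattern,

$$(d/45)^{1/4}\le K(\mathcal E)\le C\min\{d^{1/3},\,D^{1/4}\}.$$

Neither exponent of $d$ can be improved.

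*Proof.* Let $k:=\lceil10^5d^{1/3}\rceil$. On every side use both the quartic points with $b=1/2$ and the Gaussian points with $\Lambda=k$. This gives at most $4k$ pieces, each satisfying (5) and (6). With $\pi_v:=\sqrt{c_v}$, we obtain

$$\pi_u\omega_u^2\le4k^{-2},\qquad \omega_v^2\le4k^{-1}\ln(\pi_v/c_v).$$

Since $16d/k^3\le\gamma$, an orientation with in-degrees at most $d$ satisfies (4).

Alternatively, let $k:=\lceil10^5D^{1/4}\rceil$ and use only the quartic points. In a given cell, set $\pi_v:=c_v$ and orient each pair so that $u\to v$ implies $c_u\le c_v$. Each arc contributes at most $16k^{-4}\sqrt{c_u/c_v}\le16k^{-4}$ to (4), and $16D/k^4\le\gamma$. Lemma 2 now gives both upper bounds.

For the lower bound, take $S$ with $|\mathcal E(S)|/|S|\ge d/2$. In a dominating $(K,K)$-grid, choose a longest piece on every side. Put

$$g(\xi):=\sum_{uv\in\mathcal E(S)}\sigma_{uv}(\xi_u-z_u)(\xi_v-z_v).$$

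The maximum of $g$ is attained at one of $2^{|S|}$ vertices. By (7), there are signs for which $\max g\le\sqrt{2|\mathcal E(S)||S|\ln2}$. On the other hand, (1) gives $\mathbb Eg(\xi)\ge|\mathcal E(S)|/(4K^2)$. Hence $K^4\ge d/(64\ln2)\ge d/45$.

A complete pattern with $n_x\le n_y$ has $n_x/2\le d\le n_x$. By (8), the choices $n_y=n_x$ and $n_y=2^{n_x}$ attain the exponents $1/4$ and $1/3$. ■

### 4.4 Branch and Bound Algorithm

Call $\Phi_L$ a *convex relaxation bound* if $\Phi_L(\mathcal Q)$ is the infimum of $\bar\lambda\{F_L\}$ over a convex set containing all $(x,y,xy^T)$ with $(x,y)\in\mathcal Q$. Such a bound satisfies $\Phi_L\le\Phi_{L_C}$.

The algorithm of References 6) and 7) starts from a domain $\mathcal Q_D$. It repeatedly bisects a longest side of a rectangle with the smallest lower bound, until the gap is below a tolerance $\varepsilon>0$. As in the comparison of lower bounds in Reference 6), we supply $\Phi(\mathcal Q_D)$ as the upper bound. Ties between sides are broken by the smallest index. Let $N(\Phi_L,\varepsilon)$ be the number of rectangles in the final partition, including the pruned ones.

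**Theorem 4.** Let $n_x\le n_y$. The following hold for every $F$ and every convex relaxation bound $\Phi_L$.

(i) Suppose that $\mathcal Q_D$ is covered by $N$ rectangles on which $\Phi_L\ge\theta$. Then it is covered by at most $K^{n_x+n_y}N$ rectangles on which $\Phi_{L_H}\ge\theta$, with $K$ as in (8).

(ii) If $\mathcal Q_D$ is a cube, then for every $\varepsilon>0$,

$$N(\Phi_{L_H},\varepsilon)\le\Big(\frac{Cn_x}{\ln(2n_x)}\Big)^{n_x+n_y}N(\Phi_L,\varepsilon).$$

*Proof.* For (i), put a dominating $(K,K)$-grid on each rectangle.

For (ii), Theorem 2 gives an integer $t\ge1$ with $2^t\le Cn_x/\ln(2n_x)$ such that $2^t$ equal pieces per side dominate. Both runs explore the same bisection tree. In this tree, any $n_x+n_y$ consecutive bisections halve each side once.

Every final rectangle of the run with $\Phi_L$ has $\Phi_{L_C}>\Phi(\mathcal Q_D)-\varepsilon$. Its descendants $t(n_x+n_y)$ levels below therefore have $\Phi_{L_H}>\Phi(\mathcal Q_D)-\varepsilon$. The run with $\Phi_{L_H}$ splits none of these descendants, and the bound follows. ■

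**Remark 1.** The factors in Theorem 4 do not depend on $m$, $F$ or $\varepsilon$. The theorem does not cover bounds that can exceed $\Phi_{L_C}$, such as those obtained by multiplying the matrix inequality by the variables. It also does not assess the cheap upper bound of Reference 6).

## 5. Examples

### 5.1 Interval Relaxation

The bound $\Phi_{L_G}$ of Goh et al. lets each $w_{ij}$ vary freely over the range of $x_iy_j$. Theorem 4 fails if $\Phi_{L_H}$ is replaced by this bound.

Take $F(x,y)=y-xy$ on $[0,1]^2$, for which $\Phi_{L_H}=\Phi=0$. On a rectangle $[a,1]\times[s,t]$ we have $\Phi_{L_G}=s-t$. Hence a cover with $\Phi_{L_G}>-\varepsilon$ needs more than $1/\varepsilon$ rectangles. Passing from intervals to tetrahedra can thus save an unbounded factor in fixed dimension, whereas passing from tetrahedra to the hull cannot.

### 5.2 Hadamard Matrices

For $n_x=n_y=n$, the factor in Theorem 4(i) is at most $(C\sqrt n)^n$. Covers other than grids cannot improve this, apart from the value of $C$.

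Let $n$ be a power of two and $H$ a Hadamard matrix of order $n$, as in Reference 1). Take $F(x,y)=x^THy$ on $\mathcal Q_D=[-1,1]^{2n}$. Then $|F|\le n^{3/2}$, and the hull bound is exact on $\mathcal Q_D$.

Let $\mathcal R\subset\mathcal Q_D$ have half-length vectors $r$ and $s$ in the two blocks. Minimizing over $W$ at its center gives

$$\Phi_{L_H}(\mathcal R)\le n^{3/2}-\|r\|_1\|s\|_1.$$

Thus $\Phi_{L_H}(\mathcal R)\ge\Phi(\mathcal Q_D)$ requires $\|r\|_1\|s\|_1\le2n^{3/2}$. By the inequality of arithmetic and geometric means, $\mathcal R$ then occupies at most a fraction $(2/\sqrt n)^n$ of $\mathcal Q_D$. At least $(\sqrt n/2)^n$ rectangles are needed.

## 6. Conclusions

We have determined, up to absolute constants, the amount of gridding that makes the bound of Fujioka and Hoshijima as strong as the convex hull bound for every BMI. For two blocks of $n$ variables it is of order $n^{1/4}$ pieces per side, against $n/\ln n$ for equal pieces. In terms of the smaller block size alone, or of the density of the pattern, the sharp exponent is $1/3$.

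It follows that no better convex relaxation of the products over rectangles can change the order in $\varepsilon$ of the number of rectangles on any instance. The best constants, and the exact order of $K(\mathcal E)$ for each sparse pattern, remain open.
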